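# Kantorovich-Type Theorems for the Factorization Update Algorithm with Inaccurate Initial Factors

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Kantorovich-type theorem of Bai and Wang for the sparse factorization update algorithm requires nearly exact initial factors. We remove this requirement, keeping their assumptions that the Jacobian is Lipschitz continuous and has triangular factors with the prescribed pattern. If the initial error in each row is smaller than the pivot of that row, and the initial residual is below an explicit bound, then a solution exists and the algorithm converges to it Q-superlinearly. The constant 1 in this pivot condition is best possible. For their modified algorithm, any nonsingular initial factors are allowed, again under an explicit bound on the residual. With the conditioning constants fixed, the two bounds are exponentially and doubly exponentially small in the squared initial error. Examples of growing dimension show that both orders are sharp.

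## §1. Introduction

Consider the sparse system of nonlinear equations

$$F(x)=0,\qquad F=(f_1,\dots,f_n)^T:D\subset R^n\to R^n. \tag{1.1}$$

The method of Johnson and Austria [1] approximates $F'(x)$ by $H^{-1}U$ and corrects the triangular matrices $H,U$ directly. Its sparse version is the factorization update algorithm of Bai and Wang. In [2] they state a Kantorovich-type theorem for it, in the manner of Dennis [3] and Marwil [4]. For linear systems, they also obtain global convergence of a modification that protects the pivots. This parallels the result of Moré and Trangenstein [5] for Broyden's method.

For nonlinear systems, these analyses need an accurate initial matrix. Let $\delta$ be the Frobenius error of the initial factors. The hypotheses of [2, Theorem 3.2 b)] force $\delta$ to be less than $1/(4n)$ times the smallest modulus of a pivot (see §3). The general local theory of Martínez [6] and the explicit estimates of Lin, Ye and Zhang [7] for Broyden's methods also assume a small initial error. Griewank [8] avoids this assumption by a line search. Liu and Luo [9] avoid it by using Jacobian-vector products in random directions.

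In this paper we keep the two algorithms of [2], with unit steps and one evaluation of $F$ per step. Under the standing assumptions below, we prove the following.

1. The unmodified algorithm has a Kantorovich-type theorem whenever each row error is smaller than the modulus of its own pivot (Theorem 3.2). In a row with an admissible off-diagonal position, no larger multiple of the pivot will do (Theorem 5.1).
2. The modified algorithm has such a theorem for all nonsingular initial factors (Theorem 4.1).
3. With the conditioning constants fixed, and apart from a factor $n^{-1/2}$, the admissible Kantorovich numbers are $\exp(-O(\delta^2))$ and $\exp(-\exp(O(\delta^2)))$ for large $\delta$ (Corollary 4.3). Neither order can be improved (Theorem 5.3).

We use majorants of the form $(C/\sqrt k)^k$. These go back to Broyden [10] and also appear in [7, 8], so this form of rate is not new. Here it controls iterations whose errors may first grow by a very large factor.

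We now describe the algorithms. Fix a set $P$ of off-diagonal positions, and call all other positions admissible. Let $\mathcal L$ and $\mathcal U$ consist of the unit lower triangular and the upper triangular matrices, respectively, that vanish on $P$. We represent a pair $(H,U)\in\mathcal L\times\mathcal U$ by the vectors

$$w_i=(-H_{i1},\dots,-H_{i,i-1},U_{ii},\dots,U_{in})^T,\qquad 1\le i\le n,$$

and call $U_{ii}$ its $i$-th pivot. For $s,y\in R^n$, let $v(i)$ be the vector $(y_1,\dots,y_{i-1},s_i,\dots,s_n)^T$ with its $j$-th entry set to zero whenever $(i,j)\in P$. Then

$$e_i^T(Hy-Us)=y_i-\langle w_i,v(i)\rangle. \tag{1.2}$$

Starting from $x^{(0)}$, $H_0\in\mathcal L$ and a nonsingular $U_0\in\mathcal U$, the iteration is

$$U_ks^{(k)}=-H_kF(x^{(k)}),\quad x^{(k+1)}=x^{(k)}+s^{(k)},\quad y^{(k)}=F(x^{(k+1)})-F(x^{(k)}), \tag{1.3}$$

$$w_i^{k+1}=w_i^k+\theta_i^k\,\frac{e_i^T(H_ky^{(k)}-U_ks^{(k)})}{\|v_k(i)\|^2}\,v_k(i). \tag{1.4}$$

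Here $v_k(i)$ is formed from $s^{(k)},y^{(k)}$, and row $i$ is unchanged if $v_k(i)=0$.

The *unmodified algorithm* has $\theta_i^k=1$. For the *modified algorithm*, fix $\tau\in(0,1)$. Suppose that the choice $\theta_i^k=1$ would multiply the $i$-th pivot by $1+\beta$. Then put

$$\theta_i^k=1\ \text{ if }|1+\beta|\ge\tau,\qquad \theta_i^k=-(1-\tau)/\beta\ \text{ otherwise}.$$

This is the rule of [2, Theorem 4.2], where $\tau$ is written $\sigma^{1/n}$. It gives

$$\hat\theta:=\frac{1-\tau}{1+\tau}\le\theta_i^k\le1,\qquad |(U_{k+1})_{ii}|\ge\tau|(U_k)_{ii}|. \tag{1.5}$$

For the unmodified algorithm we set $\hat\theta=1$.

Our standing assumptions are those of [2]. On an open convex set $D_0\subset D$, the Jacobian $F'$ exists and has Lipschitz constant $\gamma$. For each $x\in D_0$ there are $H(x)\in\mathcal L$ and $U(x)\in\mathcal U$ with $H(x)F'(x)=U(x)$. The vectors representing this pair are denoted by $w_i(x)$. We take $x^{(0)}\in D_0$ with $F'(x^{(0)})$ nonsingular. Norms are Euclidean or spectral unless marked otherwise, and $F_k=F(x^{(k)})$.

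## §2. Preliminaries

The proof in [2] uses a bound $\|s\|\le\rho_2\|v(i)\|$ (Lemma 2.2 there). This bound can fail for sparse patterns. For $F(x)=x$ in $R^2$ with the diagonal pattern, $s=(t^2,t)^T$ gives $v(1)=(t^2,0)^T$, and the ratio is unbounded as $t\to0$. We therefore begin with a mean value lemma that holds for every pattern.

For $1\le i\le n+1$, define

$$\Phi_i(x)=(f_1(x),\dots,f_{i-1}(x),x_i,\dots,x_n)^T,\qquad G_i(x)=\Phi_i'(x).$$

Thus $\Phi_1$ is the identity, $\Phi_{n+1}=F$, and each $G_i$ has Lipschitz constant $\gamma$. Row $i$ of $H(x)F'(x)=U(x)$ reads

$$\nabla f_i(x)=G_i(x)^Tw_i(x). \tag{2.1}$$

The leading principal minors of $F'(x^{(0)})$ are products of nonzero pivots, so every $G_i(x^{(0)})$ is nonsingular. Put

$$\rho=\max_{1\le i\le n+1}\|G_i(x^{(0)})^{-1}\|\ge1,\qquad L_i=5\rho\gamma\|e_i^TH(x^{(0)})\|,\qquad L=\Big(\sum_iL_i^2\Big)^{1/2}.$$

From now on, $r>0$ is a number such that

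$$\rho\gamma r\le\tfrac12,\qquad \Omega:=\{x:\|x-x^{(0)}\|\le r\}\subset D_0. \tag{2.2}$$

**Lemma 2.1.** *For $x,z\in\Omega$,*

a) $\|G_i(z)^{-1}\|\le2\rho$ *and* $\|z-x\|\le2\rho\|\Phi_i(z)-\Phi_i(x)\|$ *for* $1\le i\le n+1$;

b) $\|w_i(z)-w_i(x)\|\le\frac45L_i\|z-x\|$ *for* $1\le i\le n$.

*Proof.* Let $G=G_i(x^{(0)})$. By (2.2), $\|I-G^{-1}G_i(z)\|\le\frac12$ on $\Omega$. Hence $z\mapsto z-G^{-1}\Phi_i(z)$ has Lipschitz constant $\frac12$ there. Together with the Banach lemma, this gives a).

By (2.1),

$$G_i(z)^T\big(w_i(z)-w_i(x)\big)=\big(H(x)F'(z)-U(x)\big)^Te_i=\big(F'(z)-F'(x)\big)^TH(x)^Te_i.$$

Therefore

$$\|w_i(z)-w_i(x)\|\le2\rho\gamma\|e_i^TH(x)\|\,\|z-x\|.$$

The case $x=x^{(0)}$ shows that $\|e_i^TH(z)\|\le2\|e_i^TH(x^{(0)})\|$ for all $z\in\Omega$. Substituting this bound in the last inequality gives b). ∎

The next proof regards $f_i$ as a function of the admissible coordinates of $\Phi_i$, much like an element function in partitioned updating [11].

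**Lemma 2.2.** *Let $\|x-x^{(0)}\|+\|s\|\le r$ and $y=F(x+s)-F(x)$. For each $i\le n$ there is a vector $\bar w_i$ such that*

$$y_i=\langle\bar w_i,v(i)\rangle,\qquad \max\{\|\bar w_i-w_i(x)\|,\ \|\bar w_i-w_i(x+s)\|\}\le\tfrac12L_i\|s\|.$$

*Proof.* For $0\le t\le1$, let $p(t)=(1-t)\Phi_i(x)+t\Phi_i(x+s)$. The Lipschitz condition gives

$$\|\Phi_i(x+ts)-p(t)\|\le\tfrac12\gamma t(1-t)\|s\|^2.$$

The map $z\mapsto z-G_i(x^{(0)})^{-1}(\Phi_i(z)-p(t))$ has Lipschitz constant $\frac12$ on $\Omega$. By (2.2), it moves $x+ts$ by at most $\frac14t(1-t)\|s\|$. The closed ball with center $x+ts$ and radius $\frac12t(1-t)\|s\|$ lies in $\Omega$, and so it is mapped into itself. It therefore contains a point $z(t)$ with $\Phi_i(z(t))=p(t)$.

We have $z(0)=x$ and $z(1)=x+s$. The curve $z(t)$ is continuous by Lemma 2.1 a), and hence continuously differentiable by the inverse function theorem. By (2.1) and the sparsity of $w_i(z(t))$,

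$$\frac d{dt}f_i(z(t))=\langle w_i(z(t)),p'(t)\rangle=\langle w_i(z(t)),v(i)\rangle.$$

Thus $\bar w_i=\int_0^1w_i(z(t))\,dt$ satisfies the required equation. The mean distance of $z(t)$ from either endpoint is at most $(\frac12+\frac1{12})\|s\|$. Since $\frac45\cdot\frac7{12}<\frac12$, Lemma 2.1 b) gives the estimates. ∎

**Lemma 2.3.** *For all $t\ge0$,*

$$E(t):=1+\sum_{k\ge1}\Big(\frac t{\sqrt k}\Big)^k\le\sqrt2\,e^{t^2}.$$

*Proof.* By $k^k\ge k!$ and the Cauchy–Schwarz inequality,

$$E(t)^2\le\sum_{k\ge0}2^{-k}\cdot\sum_{k\ge0}\frac{(2t^2)^k}{k!}=2e^{2t^2}.\qquad∎$$

## §3. Kantorovich-Type Analysis

We measure the initial errors by

$$\delta_i=\|w_i^0-w_i(x^{(0)})\|,\qquad \delta=\Big(\sum_i\delta_i^2\Big)^{1/2}=\|H_0-H(x^{(0)})+U_0-U(x^{(0)})\|_F.$$

Define the compact set

$$\mathcal B=\{(H,U)\in\mathcal L\times\mathcal U:\ \|w_i-w_i(x^{(0)})\|\le\delta_i+2L_ir,\ 1\le i\le n\}$$

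and the constants

$$m=\max_{\mathcal B}\|H^{-1}\|,\qquad c=1+\|F'(x^{(0)})\|+\gamma r,\qquad \omega=\delta+Lr.$$

The number $m$ is finite because $\det H=1$. All three constants are determined by $\gamma$, $r$ and the data at $x^{(0)}$. Along the iteration, put

$$t_k=\sum_{j<k}\|s^{(j)}\|,\qquad \varepsilon_{ik}=\frac{|e_i^T(H_ky^{(k)}-U_ks^{(k)})|}{\|v_k(i)\|},\qquad \varepsilon_k=\Big(\sum_i\varepsilon_{ik}^2\Big)^{1/2},$$

with $\varepsilon_{ik}=0$ if $v_k(i)=0$. The first theorem applies to both algorithms.

**Theorem 3.1.** a) *Suppose that $s^{(0)},\dots,s^{(k)}$ are defined and $t_{k+1}\le r$. Then $(H_j,U_j)\in\mathcal B$ for $j\le k+1$, and*

$$\Big(\hat\theta\sum_{j=0}^k\varepsilon_j^2\Big)^{1/2}\le\delta+\tfrac12L(t_k+t_{k+1})\le\omega, \tag{3.1}$$

$$\|F_{k+1}\|\le mc\,\varepsilon_k\|s^{(k)}\|. \tag{3.2}$$

*Moreover, with $\alpha_k=6\rho m\varepsilon_k$,*

$$\|F_{k+1}\|\le\alpha_k\|F_k\|\qquad\text{if }\alpha_k\le1. \tag{3.3}$$

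b) *If the hypothesis of* a) *holds for every $k$, then $F$ has exactly one zero $x^*$ in $\Omega$. The iterates converge to it Q-superlinearly, and $\|x^{(k)}-x^*\|\le2\rho\|F_k\|$.*

*Proof.* a) Fix $i$, and let $\bar w_i^j$ be the vector given by Lemma 2.2 for step $j\le k$. By (1.2), the numerator in (1.4) at that step is $\langle\bar w_i^j-w_i^j,v_j(i)\rangle$. In particular, it vanishes when $v_j(i)=0$. Expanding the square gives

$$\|w_i^{j+1}-\bar w_i^j\|^2+\theta_i^j(2-\theta_i^j)\varepsilon_{ij}^2=\|w_i^j-\bar w_i^j\|^2.$$

Set

$$S_j=\Big(\|w_i^{j+1}-\bar w_i^j\|^2+\hat\theta\sum_{p\le j}\varepsilon_{ip}^2\Big)^{1/2}.$$

Since $\theta_i^j(2-\theta_i^j)\ge\hat\theta$, the triangle inequality and Lemma 2.2 yield $S_0\le\delta_i+\frac12L_i\|s^{(0)}\|$ and

$$S_j\le S_{j-1}+\|\bar w_i^j-\bar w_i^{j-1}\|\le S_{j-1}+\tfrac12L_i\big(\|s^{(j-1)}\|+\|s^{(j)}\|\big).$$

Hence $S_j\le\delta_i+\frac12L_i(t_j+t_{j+1})$. Taking the Euclidean norm over $i$ proves (3.1). Lemmas 2.1 and 2.2 also give $\|\bar w_i^j-w_i(x^{(0)})\|\le L_ir$, so $(H_{j+1},U_{j+1})\in\mathcal B$. The initial pair lies in $\mathcal B$ by definition.

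By (1.3), $H_kF_{k+1}=H_ky^{(k)}-U_ks^{(k)}$. Therefore

$$\|F_{k+1}\|\le m\varepsilon_k\max_i\|v_k(i)\|\le m\varepsilon_k\big(\|s^{(k)}\|+\|y^{(k)}\|\big).$$

The last bracket is at most $c\|s^{(k)}\|$, which proves (3.2). By Lemma 2.1 a), it is also at most $3\rho\|y^{(k)}\|$. Thus $\|F_{k+1}\|\le\frac12\alpha_k(\|F_k\|+\|F_{k+1}\|)$, and (3.3) follows.

b) Since $\sum\|s^{(k)}\|\le r$, the iterates have a limit $x^*\in\Omega$. It is a zero by (3.1) and (3.2). Lemma 2.1 a) gives uniqueness and the error bound. By (3.1), $\alpha_k\to0$. For large $k$, (3.3) then gives $\|x^{(k+1)}-x^*\|\le2\rho c\,\alpha_k\|x^{(k)}-x^*\|$. ∎

We can now give the Kantorovich-type theorem for the unmodified algorithm.

**Theorem 3.2.** *Let $r$ satisfy* (2.2) *and*

$$\delta_i+2L_ir<|U(x^{(0)})_{ii}|,\qquad 1\le i\le n. \tag{3.4}$$

*Then $b=\max_{\mathcal B}\|U^{-1}H\|$ is finite. Put $q=bcm$ and $\eta=\|U_0^{-1}H_0F_0\|$, and assume that*

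$$\min\Big\{\eta E(q\omega),\ \ \eta+q\delta r+\tfrac12qLr^2\Big\}\le r. \tag{3.5}$$

*Then $F$ has exactly one zero $x^*$ in $\Omega$. The unmodified algorithm is well defined, remains in $\Omega$, and converges Q-superlinearly to $x^*$, with*

$$\|x^{(k)}-x^*\|\le2\rho\|F_0\|\Big(\frac{q\omega}{\sqrt k}\Big)^k,\qquad k\ge1. \tag{3.6}$$

*Proof.* By (3.4), no pair in $\mathcal B$ has a zero pivot. Compactness gives $b<\infty$.

We show by induction that $s^{(k)}$ is defined and $t_{k+1}\le r$. For $k=0$, (3.5) gives $t_1=\eta\le r$. Assume the assertion up to $k$. By Theorem 3.1, $(H_{k+1},U_{k+1})\in\mathcal B$, so $s^{(k+1)}$ is defined. By (3.2),

$$\|s^{(j+1)}\|\le q\varepsilon_j\|s^{(j)}\|,\qquad \|F_{j+1}\|\le q\varepsilon_j\|F_j\|,\qquad j\le k. \tag{3.7}$$

By (3.1) and the inequality of arithmetic and geometric means,

$$\varepsilon_0\cdots\varepsilon_{j-1}\le(\omega/\sqrt j)^j,\qquad 1\le j\le k+1. \tag{3.8}$$

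It follows that $t_{k+2}\le\eta E(q\omega)$. Applying (3.1) to each $\varepsilon_j$ separately, we also get

$$t_{k+2}\le\eta+q\sum_{j=0}^k\Big(\delta+\tfrac12L(t_j+t_{j+1})\Big)(t_{j+1}-t_j)=\eta+q\delta t_{k+1}+\tfrac12qLt_{k+1}^2.$$

So (3.5) gives $t_{k+2}\le r$, which completes the induction. The conclusions follow from Theorem 3.1 b), (3.7) and (3.8). ∎

The second expression in (3.5) is the classical quadratic majorant of [2, 3], written with our constants. For $\eta>0$ it can be used only if $q\delta<1$. The first expression has no such restriction. If

$$\delta_i<|U(x^{(0)})_{ii}|,\qquad 1\le i\le n, \tag{3.9}$$

then every sufficiently small $r$ satisfies (2.2) and (3.4). By Lemma 2.3, it is then enough that $\eta\le 2^{-1/2}r\,e^{-q^2\omega^2}$.

We compare (3.9) with [2, Theorem 3.2 b)]. The constants there satisfy

$$a_1\ge\|H(x^{(0)})^{-1}\|_F\ge\sqrt n,\qquad a_2\ge\|U_0^{-1}H_0\|_F,\qquad a_4\ge\delta.$$

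Its first hypothesis is equivalent to $a_1a_4[1+3\sqrt2a_2(1+a_1^2)]<1$. The Banach lemma then gives

$$\frac1{|(U_0)_{ii}|}\le\|U_0^{-1}H_0\|\,\|H_0^{-1}\|\le\frac{a_1a_2}{1-a_1a_4}<\frac1{3\sqrt2(n+1)a_4}.$$

Since $|U(x^{(0)})_{ii}|\ge|(U_0)_{ii}|-a_4$, this forces

$$\delta<\frac1{4n}\min_i|U(x^{(0)})_{ii}|.$$

When all pivots equal one, (3.9) admits values of $\delta$ arbitrarily close to $\sqrt n$. For nearly exact factors, we make no claim that our numerical constants are better than those stated in [2].

## §4. Convergence Analysis for the Modified Algorithm

Without (3.9), the pivots may become very small, and (3.7) is no longer available. However, (1.5) lets them decay at most geometrically. We shall need this lower bound on the pivots to control the residual at only a bounded number of steps.

Let $d\le n$ be the greatest number of indices in a chain $i_1<\dots<i_d$ with every $(i_j,i_{j+1})$ admissible. Let $U^\circ$ denote the strictly upper triangular part of $U$, and let $\nu=\min_i|(U_0)_{ii}|$. Define

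$$\bar b=\max_{\mathcal B}\frac{\|H\|}{\nu}\sum_{j=0}^{d-1}\Big(\frac{\|U^\circ\|}{\nu}\Big)^j,\qquad K=\max\{1,c\bar b\},$$

$$\Lambda=6\rho m\omega\,\hat\theta^{-1/2},\qquad \bar q=\Lambda\,\tau^{-d(1+\Lambda^2)}.$$

These numbers are finite for all initial factors with $U_0$ nonsingular.

**Theorem 4.1.** *Let $H_0\in\mathcal L$ be arbitrary, and let $U_0\in\mathcal U$ be any nonsingular matrix. Suppose that $r$ satisfies* (2.2) *and*

$$\bar b\,K^{\Lambda^2}E(\bar q)\,\|F_0\|\le r. \tag{4.1}$$

*Then $F$ has exactly one zero $x^*$ in $\Omega$. The modified algorithm is well defined, remains in $\Omega$, and converges Q-superlinearly to $x^*$, with*

$$\|x^{(k)}-x^*\|\le2\rho K^{\Lambda^2}\|F_0\|\Big(\frac{\bar q}{\sqrt k}\Big)^k,\qquad k\ge1. \tag{4.2}$$

*Proof.* By (1.5), the pivots never vanish. We show by induction that $t_{k+1}\le r$.

If $\Delta$ is the diagonal part of a nonsingular $U\in\mathcal U$, then $(\Delta^{-1}U^\circ)^d=0$. Hence

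$$U^{-1}=\sum_{j=0}^{d-1}(-\Delta^{-1}U^\circ)^j\Delta^{-1}.$$

The pivots of $U_j$ have modulus at least $\nu\tau^j$. Consequently

$$\|s^{(j)}\|\le\bar b\,\tau^{-dj}\|F_j\|\qquad\text{whenever }(H_j,U_j)\in\mathcal B. \tag{4.3}$$

In particular, $t_1\le\bar b\|F_0\|\le r$.

Assume that $t_{k+1}\le r$. By Theorem 3.1, (4.3) holds for $j\le k+1$, and $\sum_{p\le k}\alpha_p^2\le\Lambda^2$. So at most $\Lambda^2$ indices $p\le k$ have $\alpha_p>1$. At these indices, (3.2) and (4.3) give

$$\|F_{p+1}\|\le\alpha_pK\tau^{-dp}\|F_p\|.$$

At all other indices, (3.3) applies. Multiplying these inequalities, we obtain for $1\le j\le k+1$

$$\|F_j\|\le(K\tau^{-dj})^{\Lambda^2}\alpha_0\cdots\alpha_{j-1}\|F_0\|\le K^{\Lambda^2}\Big(\frac{\Lambda\tau^{-d\Lambda^2}}{\sqrt j}\Big)^j\|F_0\|. \tag{4.4}$$

By (4.3), $\|s^{(j)}\|\le\bar bK^{\Lambda^2}\|F_0\|(\bar q/\sqrt j)^j$. Summing and using (4.1), we get $t_{k+2}\le r$. Theorem 3.1 b) and (4.4) finish the proof. ∎

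**Corollary 4.2.** *Let $x^*\in D_0$ be a zero of $F$ with $F'(x^*)$ nonsingular. Fix $H_0\in\mathcal L$ and a nonsingular $U_0\in\mathcal U$.*

a) *The modified algorithm converges Q-superlinearly to $x^*$ from every $x^{(0)}$ in a neighborhood of $x^*$. The neighborhood depends on $H_0$, $U_0$ and $\tau$.*

b) *The same holds for the unmodified algorithm if $\|w_i^0-w_i(x^*)\|<|U(x^*)_{ii}|$ for all $i$.*

c) *If $F$ is affine on $R^n$, then in* a) *and* b) *the neighborhood is all of $R^n$.*

*Proof.* Choose $r$ such that, at $x^{(0)}=x^*$, we have $\rho\gamma r<\frac12$ and $\Omega\subset D_0$. In case b), require (3.4) as well. By continuity, these conditions persist for $x^{(0)}$ near $x^*$, and the constants in Theorem 4.1 or Theorem 3.2 stay bounded. Since $F_0\to0$ as $x^{(0)}\to x^*$, condition (4.1) or (3.5) holds near $x^*$. The limit is $x^*$ by uniqueness.

In case c), $\gamma=0$. The constants do not depend on $r$, and $r$ may be taken arbitrarily large. ∎

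For the modified algorithm, c) is [2, Theorem 4.4], now with the explicit bound (4.2). Part a) removes the assumption of accurate initial factors from [2, Theorem 4.5].

We next isolate the dependence on $\delta$. Let $\gamma>0$, and define the Kantorovich number $h=\gamma\|F_0\|$. For $C_0\ge1$, call a problem *$C_0$-bounded* if $r=1/(C_0\gamma\sqrt n)$ satisfies (2.2) and the following hold for this $r$:

- The numbers $\rho$, $c$, $m$ and $\|H(x^{(0)})\|$ are at most $C_0$.
- For the unmodified algorithm, (3.4) holds and $b\le C_0$.
- For the modified algorithm, $\bar b$, $d$, $1/\tau$ and $1/(1-\tau)$ are at most $C_0$.

**Corollary 4.3.** *There is a constant $C$, depending only on $C_0$, with the following property. For a $C_0$-bounded problem, the conclusions of Theorem 3.2 and Theorem 4.1 hold, respectively, if*

$$h\le n^{-1/2}\exp\big(-C(1+\delta^2)\big),\qquad h\le n^{-1/2}\exp\big(-\exp(C(1+\delta^2))\big).$$

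*Proof.* We have $Lr\le5C_0$, so $\omega\le\delta+5C_0$. In the first case, $q\le C_0^3$ and $\eta\le C_0\|F_0\|$. In the second case, $\Lambda=O(1+\delta)$, so $K^{\Lambda^2}$ and $\bar q$ are at most $\exp(O(1+\delta^2))$. For large $C$, Lemma 2.3 gives (3.5) or (4.1). ∎

## §5. Examples and Sharpness

We first show that the pivot condition cannot be relaxed by any constant factor, whatever the mapping $F$.

**Theorem 5.1.** *Let $x^*\in D_0$ be a zero of $F$ with $F'(x^*)$ nonsingular. Let $(i,j)$ be an admissible position with $j\ne i$, and let $\kappa>1$. There are initial factors, with $U_0$ nonsingular, such that*

$$\|w_i^0-w_i(x^*)\|<\kappa|U(x^*)_{ii}|,\qquad w_l^0=w_l(x^*)\quad(l\ne i),$$

*and the unmodified algorithm breaks down from starting points arbitrarily close to $x^*$. More precisely, $U_1$ is singular and $F_1\ne0$.*

*Proof.* Let $u=U(x^*)_{ii}$, and take

$$w_i^0=w_i(x^*)+u\big((p^2-1)e_i+3pe_j\big).$$

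For small $p>0$, the error is less than $\kappa|u|$, and the pivot is $up^2\ne0$.

For $0\le\xi\le p$, let $s(\xi)=G_i(x^*)^{-1}(\xi e_i+e_j)$. For small $\lambda>0$, the inverse function theorem gives a point $x^{(0)}$ with $F_0=-\lambda H_0^{-1}U_0s(\xi)$. This point depends continuously on $\xi$ and tends to $x^*$ as $\lambda\to0$. Its first step is $s^{(0)}=\lambda s(\xi)$.

As $\lambda\to0$, we have $y^{(0)}/\lambda\to F'(x^*)s(\xi)$ and $v_0(i)/\lambda\to\xi e_i+e_j$, uniformly in $\xi$. By (1.2), (1.4) and (2.1),

$$(U_1)_{ii}\longrightarrow u\Big(p^2-\frac{\xi\,(3p-(1-p^2)\xi)}{1+\xi^2}\Big).$$

The limit is $up^2$ at $\xi=0$ and $-up^2/(1+p^2)$ at $\xi=p$. So for every small $\lambda$, the continuous function $\xi\mapsto(U_1)_{ii}$ has a zero. At that zero the pivot has changed, which implies $e_i^TH_0F_1\ne0$. ∎

To show that the orders in Corollary 4.3 are attained, we construct runs in which a small residual passes from row to row and is repeatedly amplified.

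Let $F(x)=ax$ with $a=1/32$, let $\mathcal U$ consist of the diagonal matrices, and take $\theta_i^k=1$. We say that row $i$ *emits a pulse* of height $u>0$ at time $k$ if $f_i(x^{(k)})=u$ and $f_i(x^{(j)})=0$ for all $j\ne k$. The *inputs* of row $i$ are the rows $j<i$ for which $(i,j)$ is admissible. The evolution of a row depends only on its initial data and its inputs.

Consider a row $i$ whose inputs emit pulses at distinct times. Let $u_k$ be the height of the input pulse at time $k$, and let $\varphi_k$ be the corresponding entry of $H_0$. Put $u_k=\varphi_k=0$ if there is no such pulse. Write

$$\xi_k=x_i^{(k)},\qquad \zeta_k=s_i^{(k)},\qquad \pi_k=(U_k)_{ii}.$$

The possibly nonzero entries of $v_k(i)$ are $-u_k$, $u_{k+1}$ and $\zeta_k$. The entry $\varphi_{k+1}$ has not been changed by earlier updates. Since the numerator in (1.4) is $e_i^TH_kF_{k+1}$, the multiplier of $v_k(i)$ is

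$$\kappa_k=\frac{a\xi_{k+1}+\varphi_{k+1}u_{k+1}}{u_k^2+u_{k+1}^2+\zeta_k^2},$$

with $\kappa_k=0$ if $v_k(i)=0$. The update replaces $\varphi_{k+1}$ by $\varphi_{k+1}-\kappa_ku_{k+1}$. Hence (1.3) and (1.4) give

$$\pi_{k+1}=\pi_k+\kappa_k\zeta_k,\qquad \pi_{k+1}\zeta_{k+1}=-\kappa_k(u_k^2+\zeta_k^2). \tag{5.1}$$

The row is *at rest* at time $k$ if $\xi_k=\zeta_k=0$. If also $\varphi_{k+1}=0$, then it is at rest at time $k+1$ with the same pivot.

**Lemma 5.2.** *After a shift of the time index, suppose that the row is at rest at time $1$ with pivot $\pi$.*

a) *Let $g>0$, $\mu=a^2/(a^2+g^2)$ and $\pi=a\mu$. Suppose that $u_1,u_2>0$, that there are no later input pulses, and that*

$$\varphi_2=-\mu g\,(1+u_2^2/u_1^2).$$

*Then $\xi_2=0$, $a\xi_3=gu_2$, and $\xi_k=0$ for $k\ge4$. The pivot does not decrease.*

b) *Let $0<\pi\le a$, $R=(20a/\pi)^{1/2}$, $(u_1,u_2,u_3,u_4)=\epsilon(1,1,R,R)$ with $\epsilon>0$, and $\varphi_5=0$. There are $\varphi_2,\varphi_3,\varphi_4$ with*

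$$\varphi_2^2+\varphi_3^2+\varphi_4^2\le12a\pi$$

*for which the row is at rest at time $5$ and $0<\pi_5\le\frac23\pi$. Each of these steps has $\pi_{k+1}\ge\frac12\pi_k$. The coefficients and the pivots do not depend on $\epsilon$.*

*Proof.* a) By (5.1), $\pi_2=\pi$ and $\zeta_2=gu_2/a$. Next, $\kappa_2=a\zeta_2/(u_2^2+\zeta_2^2)$. This gives $\pi_3=a\mu+a(1-\mu)=a$ and $\zeta_3=-\zeta_2$. Thus $\xi_4=0$ and $\kappa_3=0$, and the row stays at rest.

b) By homogeneity, we may take $\epsilon=1$. Choose

$$\varphi_2=-2\pi,\qquad \varphi_3=-\frac{11a+\pi}{R},\qquad \varphi_4=\frac3R\Big(\pi\,\frac{R^2+2}{R^2-2}-a\Big).$$

Using $\pi R^2=20a$, we obtain the following values from (5.1).

| $k$ | $\xi_{k+1}$ | $\kappa_k$ | $\pi_{k+1}$ | $\zeta_{k+1}$ |
|---|---|---|---|---|
| 1 | $0$ | $-\pi$ | $\pi$ | $1$ |
| 2 | $1$ | $-\pi/2$ | $\pi/2$ | $2$ |
| 3 | $3$ | $\dfrac{3\pi}{2(R^2-2)}$ | $\dfrac{\pi(R^2+4)}{2(R^2-2)}$ | $-3$ |
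| 4 | $0$ | $0$ | $\pi_4$ | $0$ |

Since $R^2\ge20$, we have $\pi_5\le\frac23\pi$, $|\varphi_3|\le12a/R$ and $|\varphi_4|\le3a/R$. The sum of squares is therefore at most $4\pi^2+153a^2/R^2\le12a\pi$. ∎

A *relay of gain $g$* is a row that starts at rest and has just two inputs, with $\varphi_1=0$ and the other data as in a). It emits a pulse of height $gu_2$ one step after its second input. We always have $u_2/u_1\le\frac12$. Since $\mu^2g^2=a^2\mu(1-\mu)$ and $(5/4)^2<2$, the initial error of a relay satisfies

$$a^2(1-\mu)^2\le\delta_i^2\le a^2(1-\mu^2)\le2g^2. \tag{5.2}$$

**Theorem 5.3.** *There is an absolute constant $C_0$ with the following property. For each of the two algorithms, there is a sequence of $C_0$-bounded quadratic problems with $\delta\to\infty$ such that $F$ has a zero in $\Omega$, but the iteration terminates at another zero, at distance at least $2/(\rho\gamma)$ from $x^{(0)}$. These problems satisfy*

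a) $h\le2^{-\delta^2}$ *and* $n=O(\delta^2)$, *for the unmodified algorithm;*

b) $h\le\exp(-\exp(\delta^2/20))$ *and* $\ln n=O(\delta^2)$, *for the modified algorithm with $\tau=\frac12$.*

*Proof.* We first construct runs for $F(x)=ax$. Rows are numbered so that inputs precede the rows that use them.

*The first two rows.* Row $T_0$ has no inputs, the exact pivot $a$, and initial residual $z>0$. All other coordinates of $x^{(0)}$ are zero. Thus $T_0$ emits a pulse at time $0$.

Row $T_1$ has the single input $T_0$, with coefficient $-\mu g$ and pivot $a\mu$, where $\mu=a^2/(a^2+g^2)$. Its first step is $gz/a$. By the calculation in Lemma 5.2 a), it emits a pulse of height $gz$ at time $1$. It also satisfies (5.2), and we call $g$ its gain.

*The amplifying stages.* Suppose that rows $X_{j-1},Y_{j-1}$ emit pulses at consecutive times, with heights in the ratio $2:1$. Add three relays:

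- $Z_j$, with inputs $X_{j-1},Y_{j-1}$ and gain $\frac12$;
- $X_j$, with inputs $X_{j-1},Y_{j-1}$ and gain $\Gamma$;
- $Y_j$, with inputs $Y_{j-1},Z_j$ and gain $\Gamma$.

Then $X_j,Y_j$ repeat the pulses of $X_{j-1},Y_{j-1}$ two steps later, multiplied by $\Gamma/2$. We use $N$ stages. The last row is $Y_N$, and we denote the height of its pulse by $z_*$.

*The run for a).* Take $X_0=T_0$ and $Y_0=T_1$, with gain $\frac12$, and let $\Gamma=4$. Then $n=3N+2$ and $z_*=2^{N-1}z$. By (5.2), $\delta^2\le N$, and $\max_i\delta_i/a$ is bounded by an absolute constant less than $1$.

*The run for b).* Let $M=\lceil e^{N/20}\rceil$. For $2\le k\le4M+3$, let $T_k$ be a relay with inputs $T_{k-2},T_{k-1}$. Give $T_1,\dots,T_{4M+2}$ the gain $a/\sqrt M$, and give $T_{4M+3}$ the gain $\frac12$. Take $X_0=T_{4M+2}$ and $Y_0=T_{4M+3}$. By (5.2), all the rows $T_k$ together contribute at most $13a^2$ to $\delta^2$.

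While the pulse travels along this chain, we reduce the pivots of $X_j,Y_j$ for $1\le j\le N$. Each of these $2N$ rows now starts with the exact pivot $a$, and receives $4M$ auxiliary inputs of its own, at times $2,\dots,4M+1$. The auxiliary input at time $k$ is a relay with inputs $T_{k-2},T_{k-1}$, so its height can be prescribed through its gain.

Choose the heights and coefficients so that Lemma 5.2 b) applies $M$ times in succession. The first coefficient in each group of four is zero. Take $\epsilon$ so small that the auxiliary relays have total Frobenius error at most $1/20$ and initial pivots at least $a/2$. This is possible by (5.2), because their gains tend to zero with $\epsilon$.

At time $4M+2$, the rows $X_j,Y_j$ with $j\ge1$ are at rest with a common pivot $a\mu$, where $0<\mu\le(2/3)^M$. Give their last two inputs the coefficients of a relay with this $\mu$. By Lemma 5.2 a), they then act with gain

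$$\Gamma=a\sqrt{(1-\mu)/\mu}\ \ge\ \tfrac a2\,(3/2)^{M/2}.$$

One point needs attention. These rows move during the reduction of their pivots, and they are themselves inputs of the next stage. Their early motion must not be transmitted. We remove it exactly, as follows.

For each such row $V$, add a twin $V'$. It has initial pivot $a$, starts at rest, and has the same auxiliary inputs and coefficients as $V$, but not the last two inputs. Then $x_V-x_{V'}$ vanishes except at the time of the amplified pulse.

Also add a row $V''$ with inputs $V,V'$, and give it the equation

$$f_{V''}(x)=ax_{V''}+a\big(f_V(x)-f_{V'}(x)\big)$$

in place of $ax_{V''}$. Start it with its exact factors: pivot $a$, and entries $-a,a$ of $H$ in columns $V,V'$. This row is never updated, and $x_{V''}$ remains zero. Hence $V''$ emits a single pulse, simultaneous with the amplified pulse of $V$ and $a$ times as high.

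In the next stage, use $V''$ as an input in place of $V$. Formula (5.1) involves only the residuals of the inputs, so it applies to all rows other than the $V''$, by induction over the rows. Each stage now multiplies the heights by $a\Gamma/2$. The last stage has no successor and needs no rows $V',V''$. Thus

$$\frac{z_*}{z}\ge\frac12\Big(\frac a{\sqrt M}\Big)^{4M+2}\Big(\frac{a\Gamma}2\Big)^N.$$

Since $\frac12\ln\frac32>\frac15$, we obtain for large $N$

$$\ln\frac{z_*}z\ge\frac{NM}5-2M\ln M-O(M+N)=\frac{NM}{10}-O(M)\ge M. \tag{5.3}$$

Each row $V$ or $V'$ has

$$\delta_i^2\le12a^2\sum_{j\ge0}(2/3)^j+a^2=37a^2.$$

It follows that $\delta^2\le N$ and $n=O(NM)$. All initial pivots are bounded below by a positive absolute constant. No step multiplies a pivot by less than $\frac12$, so this is also a run of the modified algorithm with $\tau=\frac12$.

For the final step of the proof, we need a last row that does not move before its pulse. In b) we therefore append one more stage, built from ordinary relays with $\Gamma=4$, and supply the $N$-th stage with its rows $V',V''$. Let $z_*$ now denote the height of the new last pulse. This multiplies $z_*$ by $2a$, so (5.3) and the other bounds remain valid for large $N$.

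In both a) and b), each $Z_j$ contributes a fixed positive amount to $\delta^2$, by (5.2). Hence $N=O(\delta^2)$.

*The quadratic problems.* In either run, replace the last equation by

$$f_n(x)=ax_n-\tfrac12\gamma x_n^2,\qquad \gamma=2a^2/z_*.$$

The standing assumptions hold on $R^n$. The coordinate $x_n$ is zero until the last pulse, so the iterates are unchanged up to and including that time. At that time $x_n=z_*/a=2a/\gamma$, and all components of $F$ vanish. The iteration terminates there. Moreover,

$$h=\gamma z=2a^2z/z_*.$$

This gives $h\le2^{-N}$ in a) and $h\le e^{-M}$ in b). Since $\delta^2\le N$, the stated bounds on $h$ follow.

*The constants.* We have $U(x^{(0)})=aI$ and $H(x^{(0)})=I+B$. In a), $B=0$. In b), $B$ consists of the entries $\mp a$ in the rows $V''$, so $\|B\|\le\sqrt2a$. Thus $F'(x^{(0)})=a(I+B)^{-1}$ is lower triangular, and $1/a\le\rho\le2/a$. In particular, the final iterate is at distance at least $2/(\rho\gamma)$ from $x^{(0)}$.

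Let $r=1/(C_0\gamma\sqrt n)$, so that $Lr=O(1/C_0)$. For $(H,U)\in\mathcal B$, write $H-H(x^{(0)})=B_1+B_2$. Here $B_2$ contains the rows of the auxiliary relays and the allowances $2L_ir$, so $\|B_2\|_F\le\frac1{20}+2Lr$. The rows of $B_1$ have norm at most $7a$, and each column of $B_1$ has at most three nonzero entries. The Cauchy–Schwarz inequality gives $\|B_1\|\le7\sqrt3a$. For large $C_0$, therefore,

$$\|H-I\|\le(\sqrt2+7\sqrt3)a+\tfrac1{20}+2Lr\le\tfrac12.$$

Hence $m\le2$. In a), (3.4) holds with a fixed margin when $C_0$ is large, so $b$ is bounded by an absolute constant. In b), $d=1$ and $\bar b\le3/(2\nu)$. All the problems are thus $C_0$-bounded for one absolute constant $C_0$.

Finally, $\|x^{(0)}\|=z/a=h/(a\gamma)\le r$ for large $N$, so the zero $0$ lies in $\Omega$. ∎

In these families, the factor $n^{-1/2}$ of Corollary 4.3 is absorbed by a change of $C$. So the exponential dependence on $\delta^2$ for the unmodified algorithm, and the doubly exponential dependence for the modified algorithm, cannot be improved except in the constant multiplying $\delta^2$.
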